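# Optimal choice of the validation sample for regression with a surrogate scalar response

Claude

*Autonomous unpublished manuscript*

A functional covariate and a surrogate response are observed on $N$ units, and the true response can be measured on at most $n$ of them. We determine the minimax uniform error for the generalized regression function when these units are drawn at random, chosen in one wave, or chosen sequentially. The result holds in every convex dominated model with a given covariate law and bounded Hölder regression functions. The confidence level is $1-e^{-L}$, where $L$ lies between the Kolmogorov entropy of the set of evaluation points (plus two) and $n/500$. Up to universal constants and a discretization term, each of the three errors is a Hellinger modulus of continuity, with no cost for the complexity of the link between response and surrogate. We compute the rates in two models. In the first, the surrogate is accurate only on average, and above an explicit threshold its mean squared error affects the rate only under sequential validation. In the second, the response is heavy-tailed, and choosing the validation sample brings a Gaussian correlation coefficient into the exponent of the rate.

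**Keywords:** *surrogate response; validation sample; functional variable; almost complete convergence; entropy; sequential design; minimax rate.*

**2010 MSC:** 62G08, 62C20, 62L05

## 1. Introduction

The dependence of a scalar response $Y$ on a curve $X$ is often summarized by the generalized regression function
$$m(x)=\mathbb E[\varphi(Y)\mid X=x],$$
where $\varphi$ is a known Borel function and $X$ takes values in a semi-metric space $(\mathcal F,d)$. When $Y$ is expensive, one records $X$ and a cheap surrogate $\tilde Y$ on $N$ units, and measures $Y$ only on a validation set $V$ of at most $n$ units. See Pepe (1992) [1] and Wang (2006) [2].

Boumahdi, Ouassou and Rachdi (2023) [3] impute the missing responses by kernel smoothing and state a rate of uniform almost complete convergence. Their bound contains the error term of the estimator that ignores the surrogate, so it cannot show a gain. They find a gain by simulation, with $V$ drawn at random, and remark that it grows with the correlation $\rho$ between $Y$ and $\tilde Y$. The underlying question is how much uniform accuracy a surrogate can provide when the $n$ measurements are spent as well as possible.

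We answer this question for every convex dominated model with a given covariate law and bounded Hölder regression functions. Let $\Delta(Q,\pi)$ be the largest change in $m$ that cannot be reliably detected at a law $Q$ when units are validated with probabilities $\pi(X,\tilde Y)$. Theorem 1 shows that the minimax error over all sequential rules is
$$\sup_Q\ \inf_\pi\ \Delta(Q,\pi),$$
where $\pi$ respects the budget under $Q$. This holds up to universal constants and a discretization term, at confidence levels high enough to cover the entropy of the set of evaluation points. The design in the formula may depend on the unknown law, although that law may be impossible to estimate. The theorem gives corresponding formulas for one-wave and random validation.

For one linear functional and a fixed experiment, the role of the Hellinger modulus was discovered by Donoho and Liu (1991) [4] and made non-asymptotic by Juditsky and Nemirovski (2009) [5]. Our statement for random validation is essentially their theory with a union bound, and is included for comparison. Recent work on regression with surrogates, such as Xia and Wainwright (2024) [6] and Su, Zhou and Huang (2026) [7], takes the labelled sample as given. The choice of $V$ goes back to Neyman (1938) [8]. Its modern theory mainly optimizes the asymptotic variance of a regular parameter, as in Tao, Zeng and Lin (2020) [9], Zrnic and Candès (2024) [10] and, for sequential experiments, Li and Simchi-Levi (2026) [11].

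The closest results come from interactive decision making. Our sequential modulus is a budgeted version of the decision-estimation coefficient of Foster, Kakade, Qian and Rakhlin (2021) [12]. For convex models, Chen, Foster, Han, Qian, Rakhlin and Xu (2024) [13, Remark D.5] obtain bounds in terms of that coefficient which match up to logarithms for a scalar parameter. Their upper bound pays for the entropy of the set of *parameter values*. For a Hölder function this is exponentially larger than the entropy of its *domain*, and the bounds no longer determine the rate. Theorem 1 closes this gap for validation sampling in the uniform norm. It also enforces a hard budget when the law of the surrogate is unknown, and characterizes one-wave rules.

Our proof uses exploration by optimization, due to Lattimore and Szepesvári (2020) [14] and Lattimore and György (2021) [15], in the Hellinger form of Foster, Rakhlin, Sekhari and Sridharan (2022) [16]; see also Chen and Rakhlin (2025) [17]. Those procedures put weights on decisions or on sets of models. We put them on the few ways in which a decision can fail: too high at a point, too low at a point, or over budget.

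Section 2 constructs the procedure and Section 3 states the main theorem. Section 4 computes the rates in two models suggested by [3]: a pair of closely related diseases, and a surrogate with Gaussian correlation $\rho$. Sections 5 and 6 contain the proofs.

## 2. Estimation procedure

The space $\mathcal F$ is separable, $d$ satisfies the triangle inequality, and balls are open. Put $W=(X,\tilde Y)$, and let $(W_i,Y_i)$, $1\le i\le N$, be independent with law $P$. We write $P_W$ for the law of $W$ and $Pf$ for $\int f\,dP$.

All the $W_i$ are observed. A possibly randomized *validation rule* reveals $Y_i$ for $i\in V$, where $|V|\le n\le N$ always. We consider three nested types.

- **Random** (ran): $V$ is independent of the data.
- **One-wave** (one): $V$ may depend on $W_1,\dots,W_N$.
- **Sequential** (seq): units are chosen one at a time, using $W_1,\dots,W_N$ and the responses already revealed.

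A *procedure* is a rule together with an estimator $\hat m$.

A *design* is a measurable function $\pi(w)\in[0,1]$. Under this design a unit yields the observation $O=(W,Y)$ with probability $\pi(W)$, and $O=W$ otherwise. Denote the law of $O$ by $P^\pi$. The designs that respect the budget on average form the set
$$\Pi(P)=\{\pi:\ P\pi\le n/N\}.$$

All our procedures are built from one scheme. Its inputs are a number $L\ge2$, a convex set $\mathcal Q$ of laws, a convex set $\mathcal D$ of decisions $D=(\pi,t)$, and losses $\ell_a(P,D)$, $1\le a\le J$. In the sequential case, $t$ is a vector of guesses for $m$ on a net, and the losses are the signed errors and the excess over the budget. The exact inputs are given in Section 5.

Start from the uniform probability vector $q^1$ on $\{1,\dots,J\}$, and process units $i=1,\dots,K$ as follows.

1. Choose $D^i=(\pi^i,t^i)\in\mathcal D$ and a measurable map $o\mapsto\tilde q^i(o)$ into probability vectors, with $\tilde q^i\ge q^i/2$, such that for all $a$ and all $P\in\mathcal Q$,
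$$\ell_a(P,D^i)\le2\gamma_a^i(P),\qquad\text{where}\quad\gamma_a^i(P)=1-P^{\pi^i}\big(q_a^i/\tilde q_a^i\big).\tag{1}$$
2. Validate unit $i$ with probability $\pi^i(W_i)$, obtaining $O_i$.
3. Let $q^{i+1}$ be the first positive rational probability vector, in a fixed enumeration, with $q^{i+1}\ge e^{-1/K}\tilde q^i(O_i)$.

The outputs are
$$\bar D=(\bar\pi,\bar t)=\frac1K\sum_{i=1}^KD^i,\qquad\hat{\mathcal Q}=\Big\{P\in\mathcal Q:\ \max_a\sum_{i=1}^K\gamma_a^i(P)\le\tfrac92L\Big\}.\tag{2}$$

Condition (1) says that a loss can be positive only if its weight tends to grow. Lemma 3 below shows when it can be met. We fix one choice in step 1 for each value of $q^i$. The rounding in step 3 then leaves only countably many states, which makes the scheme measurable.

## 3. Some asymptotic properties

Fix a nonempty totally bounded set $S_{\mathcal F}\subset\mathcal F$, and put $\|f\|=\sup_{x\in S_{\mathcal F}}|f(x)|$. Let $\mathcal P$ be a nonempty set of laws of $(X,\tilde Y,Y)$, with regression functions $m_P$.

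**Definition 1.** *The Kolmogorov entropy $\psi_{S_{\mathcal F}}(\varepsilon)$ is the logarithm of the least number of balls of radius $\varepsilon$ that cover $S_{\mathcal F}$.*

**Definition 2.** *For $k\in\{\mathrm{ran},\mathrm{one},\mathrm{seq}\}$, the minimax error $\mathcal E_k=\mathcal E_k(n,N,L)$ is the infimum of the numbers $r$ for which some procedure of type $k$ satisfies*
$$\sup_{P\in\mathcal P}\mathbb P_P\big(\|\hat m-m_P\|>r\big)\le e^{-L}.$$

Define the squared Hellinger distance under a design, and the corresponding local modulus, by
$$H_\pi(P,Q)=\frac12\int\big(\sqrt{dP^\pi}-\sqrt{dQ^\pi}\big)^2,$$
$$\Delta(Q,\pi)=\sup\big\{\|m_P-m_Q\|:\ P\in\mathcal P,\ H_\pi(P,Q)\le L/N\big\}.$$
In particular, $H_0$ compares only the laws of $W$.

**Definition 3.** *With $Q$ and $R$ ranging over $\mathcal P$, the three moduli are*
$$\begin{aligned}
\omega_{\rm ran}&=\sup_Q\ \Delta(Q,n/N),\\
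\omega_{\rm one}&=\sup_R\ \inf_{\pi\in\Pi(R)}\ \sup_{Q:\,H_0(Q,R)\le L/N}\Delta(Q,\pi),\\
\omega_{\rm seq}&=\sup_Q\ \inf_{\pi\in\Pi(Q)}\Delta(Q,\pi).
\end{aligned}$$

We use two hypotheses.

**(H1)** The model $\mathcal P$ is convex and dominated by a $\sigma$-finite measure. Under every $P\in\mathcal P$, the variable $\varphi(Y)$ is integrable and $X$ has the same law $\mu$, whose support contains $S_{\mathcal F}$.

**(H2)** There are $\beta\in(0,1]$ and $B<\infty$ such that, for all $P\in\mathcal P$ and $x,x'\in\mathcal F$,
$$|m_P(x)-m_P(x')|\le d(x,x')^\beta,\qquad\|m_P\|\le B.$$

**Theorem 1.** *Assume (H1) and (H2). Let $\varepsilon>0$ and $\psi_{S_{\mathcal F}}(\varepsilon)+2\le L\le n/500$. Then, for each $k\in\{\mathrm{ran},\mathrm{one},\mathrm{seq}\}$,*
$$\frac{\omega_k}{2000}\ \le\ \mathcal E_k\ \le\ 7000\,\omega_k+(2\varepsilon)^\beta.$$

We say that $\|\hat m-m\|=O_{a.co.}(u_N)$ *over* $\mathcal P$ if, for some constant $C$,
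$$\sum_N\ \sup_{P\in\mathcal P}\mathbb P_P\big(\|\hat m-m_P\|>Cu_N\big)<\infty.$$

**Corollary 1.** *Assume (H1), (H2) and $n/\log N\to\infty$. Let $u_N$ be the value of $\omega_k$ at $L=\log N$. Suppose that $u_N>0$ and $\psi_{S_{\mathcal F}}(u_N^{1/\beta})=O(\log N)$. Then some procedure of type $k$ satisfies*
$$\sup_{x\in S_{\mathcal F}}|\hat m(x)-m(x)|=O_{a.co.}(u_N)\quad\text{over }\mathcal P,$$
*and no procedure of type $k$ does so with a rate $o(u_N)$.*

**Remark 1.** The theorem needs no smoothness of $\mathbb E[\varphi(Y)\mid X,\tilde Y]$, no small-ball condition on $\tilde Y$ and no bound on the entropy of $\mathcal P$. Any convex restriction on moments, tails, misclassification rates or the shape of $m$ may be included in the model. The optimal rate is then found by comparing pairs of laws, without constructing an estimator.

**Remark 2.** The lower bound allows a sequential rule to inspect all $N$ units before choosing any. The rule that attains it reads each unit once. The statement concerns the worst case over $\mathcal P$; we do not claim the error $\inf_\pi\Delta(P,\pi)$ at each individual $P$.

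## 4. Examples

Take $\varphi(y)=y$, and add the usual small-ball hypothesis of Ferraty, Laksaci, Tadj and Vieu (2010) [18].

**(H3)** There are a positive nondecreasing function $\phi$ and a constant $C_0$ such that
$$\phi(h)\le\mu(B(x,h))\le C_0\phi(h)\qquad(x\in S_{\mathcal F},\ 0<h\le1).$$

No doubling condition is imposed, so $\phi$ may decay exponentially. Let $M(h)$ be the largest number of points of $S_{\mathcal F}$ at mutual distances at least $2h$. Each rate below has the form
$$r_k=\inf_{0<h\le1}\{h^\beta+s_k(h)\}.\tag{3}$$

### A surrogate that is accurate on average

Let $\lambda_0$ be Lebesgue measure on $[-1,1]$ plus unit masses at $\pm1$. The model $\mathcal P_\tau$ consists of all laws dominated by $\mu\otimes\lambda_0\otimes\lambda_0$ for which $X\sim\mu$, the Hölder inequality of (H2) holds, and
$$\mathbb E(Y-\tilde Y)^2\le\tau.$$
For two centred disease indicators with values $\pm1$ and correlation $\rho$, the left side is $2(1-\rho)$.

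**Theorem 2.** *Assume (H3) and $\log N+2\le L\le n/500$. Define $r_k$ by (3), with*
$$s_{\rm ran}(h)=\sqrt{\frac L{n\phi(h)}},\qquad s_{\rm one}(h)=\sqrt{\frac L{N\phi(h)}}+\sqrt{\frac{LM(h)}n},$$
$$s_{\rm seq}(h)=\sqrt{\frac L{N\phi(h)}}+\sqrt{\frac Ln\min\Big\{M(h),\frac\tau{\phi(h)}\Big\}}+\frac{LM(h)}n.$$
*If $r_k\le1/2$ and $\tau\ge4C_0\phi(r_k^{1/\beta})$, then $\mathcal E_k\asymp r_k$ in the model $\mathcal P_\tau$. The constants depend only on $C_0$.*

Suppose first that $\phi(h)\asymp1/M(h)\asymp h^{d_0}$. For $n/L$ large and $C(L/n)^{d_0/(2\beta+d_0)}\le\tau\le1$, with $C$ a large enough constant, the theorem gives
$$\mathcal E_{\rm ran}\asymp\mathcal E_{\rm one}\asymp\Big(\frac Ln\Big)^{\frac\beta{2\beta+d_0}},\qquad
\mathcal E_{\rm seq}\asymp\Big(\frac LN+\frac{\tau L}n\Big)^{\frac\beta{2\beta+d_0}}+\Big(\frac Ln\Big)^{\frac\beta{\beta+d_0}}.$$
In this range a better surrogate does not improve the uniform rate of any one-wave procedure, because its errors may be concentrated in one unknown ball. A sequential rule replaces $n$ by $n/\tau$, until one of the other two terms takes over. The mechanism of locating the variance and then sampling there is familiar from Antos, Grover and Szepesvári (2010) [19] and Heinrich (2024) [20].

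In infinite dimension the choice of $V$ helps for another reason. Suppose that $\log(1/\phi(h))\asymp h^{-2}$ and $\log M(h)\asymp h^{-1}$ as $h\to0$, as for Brownian motion with the uniform metric and its Cameron–Martin unit ball. For fixed $\tau>0$, large $n$ and $L=2\log N\le\sqrt n$,
$$\mathcal E_{\rm ran}\asymp(\log n)^{-\beta/2},\qquad\mathcal E_{\rm one}\asymp\mathcal E_{\rm seq}\asymp(\log N)^{-\beta/2}+(\log n)^{-\beta}.$$

### A surrogate with Gaussian correlation

Fix $1<p<2$, $0\le\rho<1$ and $A\ge1$. Let $\mathcal N_\rho$ be the standard bivariate normal law with correlation $\rho$, and put $G(z)=e^{z^2/(2p)}$. For standard normal $Z$, the variable $G(Z)$ has tail index $p$.

The model $\mathcal P_{p,\rho}$ consists of the laws dominated by $\mu\otimes\mathrm{Leb}^2$ for which $X\sim\mu$, the Hölder inequality holds, and there is an unobserved score $Z$ with
$$|Y|\le G(Z),\qquad\mathrm{Law}(X,\tilde Y,Z)\le A\,\mu\otimes\mathcal N_\rho.$$
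This allows the mechanism $\tilde Y=\rho Z+\text{Gaussian noise}$ simulated in [3], applied here to a normal score. Put
$$\kappa_\rho=\frac{p-1}{p-\rho^2},\qquad
\Gamma_\rho(u)=\begin{cases}u^{\kappa_\rho}\,\{\log(e/u)\}^{-(1-\kappa_\rho)/2},&p<2-\rho^2,\\ u^{1/2},&p>2-\rho^2,\end{cases}$$
for $0<u\le1$, and $\Gamma_\rho(u)=1$ for $u>1$. The two cases correspond to $\kappa_\rho<1/2$ and $\kappa_\rho>1/2$.

**Theorem 3.** *Assume (H3), $p\ne2-\rho^2$ and $\log N+2\le L\le n/500$. Define $r_k$ by (3), with*
$$s_{\rm ran}(h)=\Gamma_0\Big(\frac L{n\phi(h)}\Big),\qquad s_{\rm one}(h)=s_{\rm seq}(h)=\Gamma_0\Big(\frac L{N\phi(h)}\Big)+\Gamma_\rho\Big(\frac{LM(h)}n\Big).$$
*If $r_k\le1/2$, then $\mathcal E_k\asymp r_k$ in the model $\mathcal P_{p,\rho}$. The constants depend only on $C_0,A,p,\rho$.*

Take again $\phi(h)\asymp1/M(h)\asymp h^{d_0}$, with $L=2\log N$, and write $\alpha(\kappa)=\beta\kappa/(\beta+d_0\kappa)$. Up to powers of $\log N$, random validation has the rate $n^{-\alpha(\kappa_0)}$ for every $\rho<1$. A well-chosen validation sample has the rate
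$$N^{-\alpha(\kappa_0)}+n^{-\alpha(\min\{\kappa_\rho,\,1/2\})}.$$
The term in $n$ reaches the finite-variance exponent as soon as $p>2-\rho^2$. In this sense a surrogate of correlation $\rho$ is worth $\rho^2$ moments.

Several questions remain. Our procedures use knowledge of the model, including $\mu$, and we make no claim about their computing time. Theorem 1 does not cover nonconvex models, such as nondifferential error with an unknown law. It also does not say how few waves suffice in general to attain $\omega_{\rm seq}$.

## 5. Proof of Theorem 1

Put $\delta=L/N$ and $b=n/N$. By (H1) and the continuity of $m_P$, the map $P\mapsto m_P(x)$ is affine for each $x\in S_{\mathcal F}$.

The function $H_\pi$ is jointly convex in $(P,Q)$, and its square root satisfies the triangle inequality. If $H(P,Q\mid w)$ denotes the squared Hellinger distance between the conditional laws of $Y$ given $W=w$, then
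$$H_\pi(P,Q)=H_0(P,Q)+\int\pi(w)\,H(P,Q\mid w)\,\sqrt{dP_W\,dQ_W}.\tag{4}$$
Hence $H_\pi$ is affine and nondecreasing in $\pi$. Moreover,
$$H_\pi\le8H_{\pi/8},\qquad P\pi\le2R\pi+4H_0(P,R).\tag{5}$$
The first inequality follows from (4). The second follows by applying $y\le2z+2(\sqrt y-\sqrt z)^2$ to the densities of $P_W$ and $R_W$.

**Lemma 1.** *Let $P,Q,R\in\mathcal P$ and let $\pi$ be a design.*

*(i) $\|m_P-m_Q\|\le\Delta(Q,\pi)\{1+H_\pi(P,Q)/\delta\}$.*

*(ii) If $\Delta(Q',\pi)\le\omega$ for all $Q'\in\mathcal P$ with $H_0(Q',R)\le\delta$, then*
$$\|m_P-m_Q\|\le\omega\{1+H_0(Q,R)/\delta+H_\pi(P,Q)/\delta\}.$$

*(iii) Multiplying $L$ by $c\ge1$ multiplies each $\omega_k$ by at most $c$.*

**Proof.** For $0<\lambda\le1$, put $P'=(1-\lambda)R+\lambda P$ and $Q'=(1-\lambda)R+\lambda Q$. Then
$$m_{P'}-m_{Q'}=\lambda(m_P-m_Q),\quad H_\pi(P',Q')\le\lambda H_\pi(P,Q),\quad H_0(Q',R)\le\lambda H_0(Q,R).$$
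For (i) and (ii), let $1/\lambda$ be the expression in braces, with $R=Q$ in (i). For (iii), take $\lambda=1/c$, with $R=Q$ for the random and sequential moduli. ∎

**Lemma 2.** *For $L\ge2$ and each type $k$, we have $\mathcal E_k\ge\omega_k/2000$.*

**Proof.** Fix a procedure of type $k$ whose error exceeds $r$ with probability at most $e^{-L}$ throughout $\mathcal P$. For any law $T$ of $(W,Y)$, define its average design
$$\pi_T(w)=\frac1N\sum_{i=1}^N\mathbb P_T(i\in V\mid W_i=w).$$
It belongs to $\Pi(T)$. Given everything observed so far, the response of a newly chosen unit $i$ has law $T(\cdot\mid W_i)$. The chain rule for the Kullback–Leibler divergence between the laws of all observed data therefore gives
$$\begin{aligned}\mathrm{KL}(\mathbb P_T\|\mathbb P_P)&=N\,\mathrm{KL}(T_W\|P_W)+\mathbb E_T\sum_{i\in V}\mathrm{KL}\big(T(\cdot\mid W_i)\|P(\cdot\mid W_i)\big)\\&=N\,\mathrm{KL}(T^{\pi_T}\|P^{\pi_T}).\end{aligned}\tag{6}$$

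Fix $R\in\mathcal P$ and put $\pi=\pi_R$. For a one-wave rule, take any $Q\in\mathcal P$ with $H_0(Q,R)\le\delta$. For the other two types, take $Q=R$. Let $P\in\mathcal P$ satisfy $H_\pi(P,Q)\le\delta$. With $\lambda=1/1000$, define
$$P_1=(1-2\lambda)R+2\lambda Q,\qquad P_2=(1-2\lambda)R+\lambda Q+\lambda P,$$
and $T(dw,dy)=R_W(dw)P_1(dy\mid w)$.

In every case $\pi_T=\pi$. Indeed, $T=R$ when $Q=R$, and the average design of a one-wave rule depends only on the law of $W$.

We have $T\le2P_1\le4P_2$. By convexity,
$$H_\pi(T,P_1)=H_0(R,P_1)\le2\lambda\delta,\qquad H_\pi(P_1,P_2)\le\lambda\delta,$$
so $H_\pi(T,P_j)\le6\lambda\delta$ for $j=1,2$. For $0\le y\le4$,
$$y\log y-y+1\le(y-1)^2\le9(\sqrt y-1)^2.$$
Thus (6) gives $\mathrm{KL}(\mathbb P_T\|\mathbb P_{P_j})\le18N\cdot6\lambda\delta=0.108L$.

Suppose that $\|m_{P_1}-m_{P_2}\|>2r$. One of the two events $\{\|\hat m-m_{P_j}\|>r\}$ then has $\mathbb P_T$-probability at least $1/2$, while its $\mathbb P_{P_j}$-probability is at most $e^{-L}$. By data processing,
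$$\mathrm{KL}(\mathbb P_T\|\mathbb P_{P_j})\ge L/2-\log2\ge0.15L,$$
a contradiction. Hence $\|m_P-m_Q\|\le2000r$, and so $\Delta(Q,\pi_R)\le2000r$.

This proves the one-wave and sequential cases. For a random rule, $\pi_R$ is a constant not exceeding $b$, so $\Delta(R,b)\le\Delta(R,\pi_R)$. ∎

We now analyse the scheme of Section 2. Let $\Lambda$ be a probability measure dominating $\mathcal P$. Call the inputs *admissible* if the following conditions hold.

- The set $\mathcal Q\subset\mathcal P$ is nonempty and convex.
- The set $\mathcal D$ is bounded, closed and convex in $L^2(\Lambda_W)\times\mathbb H$, for some Hilbert space $\mathbb H$, and its first components are designs.
- Each $\ell_a$ is finite, concave in $P$, and convex and lower semicontinuous in $D$.
- For each $R\in\mathcal Q$ there is $D=(\pi,t)\in\mathcal D$ with
$$\ell_a(P,D)\le H_\pi(P,R)\qquad\text{for all }a\text{ and all }P\in\mathcal Q.\tag{7}$$

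We use the following theorem of Fan (1957) [21]. Consider a family of finite, convex, lower semicontinuous functions on a compact convex subset of a topological vector space. If every finite convex combination of them is nonpositive somewhere, then all of them are nonpositive at a common point.

**Lemma 3.** *For admissible inputs, step 1 of the scheme can be carried out for every positive probability vector $q$.*

**Proof.** The observation space is the disjoint union of the space of $w$ and the space of $(w,y)$. Let $P^+$ be the measure equal to $P_W$ on the first part and to $P$ on the second. Let $\pi^+$ be the function equal to $1-\pi(w)$ on the first part and to $\pi(w)$ on the second. Then $dP^\pi=\pi^+dP^+$.

Let $\mathcal K$ be the set of $(D,u_1,\dots,u_J)$ with $D=(\pi,t)\in\mathcal D$, $u_a\in L^2(\Lambda^+)$, and
$$\sum_au_a=\pi^+,\qquad u_a\ge q_a\pi^+/2.$$
This set is bounded, closed and convex, hence weakly compact. A point of $\mathcal K$ defines $\tilde q_a=u_a/\pi^+$, with $\tilde q=q$ where $\pi^+=0$. With the convention $0/0=0$, put
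$$F_{a,P}(D,u)=\ell_a(P,D)-2+2q_a\int\frac{(\pi^+)^2}{u_a}\,dP^+.$$
Condition (1) says that all the $F_{a,P}$ are nonpositive.

On the constraint set, the integrand is bounded, continuous and jointly convex in $(\pi^+,u_a)$. By bounded convergence, $F_{a,P}$ is norm lower semicontinuous. Being convex, it is also weakly lower semicontinuous. It is concave in $P$.

Consider a finite convex combination of these functions, and group its terms by $a$. By concavity it is at most $\sum_a\nu_aF_{a,P_a}$, for a probability vector $\nu$ and laws $P_a\in\mathcal Q$. Put $R=\sum_a\nu_aP_a$, take $D$ from (7), and write $H_a=H_\pi(P_a,R)$. Let $z_a=d(\nu_aP_a^+)/dR^+$, in a version for which $z$ is everywhere a probability vector. Choose $\tilde q=(q+z)/2$ and $u=\pi^+\tilde q$.

The harmonic mean is at most the geometric mean. Together with the Cauchy–Schwarz inequality, this gives
$$\begin{aligned}\sum_a\nu_aP_a^\pi(q_a/\tilde q_a)&=\int\sum_a\frac{2q_az_a}{q_a+z_a}\,dR^\pi\le\int\sum_a\sqrt{q_az_a}\,dR^\pi\\&=\sum_a\sqrt{q_a\nu_a}\,(1-H_a)\le\Big(\sum_a\nu_a(1-H_a)^2\Big)^{1/2}\le1-\frac12\sum_a\nu_aH_a.\end{aligned}$$
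Since $\ell_a(P_a,D)\le H_a$, we obtain $\sum_a\nu_aF_{a,P_a}(D,u)\le0$. Fan's theorem completes the proof. ∎

**Lemma 4.** *Run the scheme with admissible inputs, $\log J\le L$ and $K\ge N/3$. Then $\hat{\mathcal Q}$ is convex, and*
$$\ell_a(P,\bar D)\le27\delta\qquad\text{for all }a\text{ and all }P\in\hat{\mathcal Q}.$$
*If the true law $P$ lies in $\mathcal Q$, then $P\in\hat{\mathcal Q}$ with probability at least $1-e^{-2L}$.*

**Proof.** Each $\gamma_a^i$ is affine in $P$, so $\hat{\mathcal Q}$ is convex. On this set, (1), (2) and convexity in $D$ give $\ell_a(P,\bar D)\le9L/K\le27\delta$.

Let $P$ be the true law. Since $(1-\gamma)e^\gamma\le1$, the products
$$\prod_{i\le l}e^{\gamma_a^i(P)}\frac{q_a^i}{\tilde q_a^i(O_i)},\qquad0\le l\le K,$$
form a nonnegative supermartingale starting at 1, for the filtration generated by the $O_i$. By step 3,
$$\prod_{i\le K}\frac{q_a^i}{\tilde q_a^i(O_i)}\ge\frac{q_a^1}{e\,q_a^{K+1}}\ge\frac1{eJ}\ge e^{-3L/2}.$$
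Thus $\sum_i\gamma_a^i(P)>9L/2$ forces the terminal value above $e^{3L}$. Markov's inequality and a union bound give a failure probability of at most $Je^{-3L}\le e^{-2L}$. ∎

**Lemma 5.** *Under the assumptions of Theorem 1, $\mathcal E_k\le7000\,\omega_k+(2\varepsilon)^\beta$ for each type $k$.*

**Proof.** Choose $x_1,\dots,x_{N_0}\in S_{\mathcal F}$, with $\log N_0\le\psi_{S_{\mathcal F}}(\varepsilon)$, so that every point of $S_{\mathcal F}$ is within $2\varepsilon$ of one of them. We estimate $m$ at these points and extend by the nearest point, at the cost $(2\varepsilon)^\beta$. We use at most $2N_0+1$ losses, so $\log J\le L$. Fix $\omega>\omega_k$.

*The budget.* Suppose that each unit $i$ is validated under a design $\pi^i$ determined by earlier observations, and let $I_i$ indicate its validation. The conditional mean of $e^{I_i}$ is at most $\exp(2P\pi^i)$. Hence, with probability at least $1-e^{-2L}$,
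$$\sum_iI_i\le2\sum_iP\pi^i+2L.$$
The right side is at most $n/2+218L\le n$ whenever
$$\sum_iP\pi^i\le n/4+108L.\tag{8}$$
We stop validating if an $(n+1)$-th response is requested, and count this as a failure. This enforces the budget without changing the type of the rule. It remains to verify (8) on the event where each procedure succeeds.

*Sequential validation.* Use all $N$ units, with $\mathcal Q=\mathcal P$ and $\mathcal D=\{\text{all designs}\}\times[-B,B]^{N_0}$. The losses are
$$\ell_{j,\pm}(P,D)=\frac\delta8\Big(\pm\frac{m_P(x_j)-t_j}\omega-1\Big),\qquad\ell_0(P,D)=\frac{P\pi-b/4}4.$$
Given $R$, choose $\pi_*\in\Pi(R)$ with $\Delta(R,\pi_*)\le\omega$. By Lemma 1(i) and (5), the decision $\pi=\pi_*/8$, $t_j=m_R(x_j)$ satisfies (7). So the inputs are admissible. Lemma 4 gives, with probability at least $1-e^{-2L}$,
$$\max_j|m_P(x_j)-\bar t_j|\le217\omega,\qquad P\bar\pi\le b/4+108\delta.$$
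The second inequality is (8).

*A fixed design.* Suppose that a nonempty convex set $\mathcal Q\subset\mathcal P$, a design $\pi$ and a number $v>0$ satisfy
$$\max_j|m_P(x_j)-m_Q(x_j)|\le v\{1+H_\pi(P,Q)/\delta\}\qquad(P,Q\in\mathcal Q).\tag{9}$$
Take $\mathcal D=\{\pi\}\times[-B,B]^{N_0}$ and the losses $\delta\{\pm(m_P(x_j)-t_j)/v-1\}$. Condition (7) holds with $t_j=m_R(x_j)$. If the true law is in $\mathcal Q$ and at least $N/3$ units are used, Lemma 4 gives error at most $28v$ on the net, with probability at least $1-e^{-2L}$.

*Random validation.* By Lemma 1(i) and (5), condition (9) holds with $\mathcal Q=\mathcal P$, $\pi=b/8$ and $v=8\omega$. The error on the net is at most $224\omega$, and (8) is immediate.

*One-wave validation.* We first use the scheme to learn a design. Run it on the first $\lfloor N/2\rfloor$ units, with $\mathcal Q=\mathcal P$ and decisions $D=(0,t)$, where $t$ ranges over all designs in $\mathbb H=L^2(\Lambda_W)$. None of these units is validated. The losses are
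$$\ell_{j,\pm}(Q,D)=\sup_{P\in\mathcal P}\Big[\frac\delta8\Big(\pm\frac{m_P(x_j)-m_Q(x_j)}\omega-1\Big)-H_t(P,Q)\Big],\qquad\ell_0(Q,D)=\frac{Qt-b/4}4.$$
The bracket is bounded and jointly concave in $(P,Q)$, so its supremum is finite and concave in $Q$. By (4), the bracket is affine and continuous in $t$, so its supremum is convex and lower semicontinuous in $t$.

Given $R$, the definition of $\omega_{\rm one}$ provides $\pi_*\in\Pi(R)$ to which Lemma 1(ii) applies. By (5), the choice $t=\pi_*/8$ makes every loss at most $H_0(Q,R)$. This is (7).

Lemma 4 now provides a design $\bar t$ and a convex set $\hat{\mathcal Q}$ which contains the true law with probability at least $1-e^{-2L}$. For all $P,Q\in\hat{\mathcal Q}$,
$$\max_j|m_P(x_j)-m_Q(x_j)|\le\omega\{217+8H_{\bar t}(P,Q)/\delta\},\qquad Q\bar t\le b/4+108\delta.$$
If $\hat{\mathcal Q}$ is empty, output zero. Otherwise (9) holds on $\hat{\mathcal Q}$ with $\pi=\bar t$ and $v=217\omega$. Conditionally on the first stage, apply the fixed-design procedure to the remaining units. When both stages succeed, the error on the net is at most $6076\omega$ and (8) holds. The set $V$ depends only on the $W_i$ and on independent randomization.

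In all three cases the total failure probability is at most $3e^{-2L}\le e^{-L}$. Let $\omega$ decrease to $\omega_k$. ∎

Theorem 1 follows from Lemmas 2 and 5.

**Proof of Corollary 1.** Apply Theorem 1 with $\varepsilon=u_N^{1/\beta}$ and $L=c\log N$, for a large constant $c\ge2$. By Lemma 1(iii), the error is $O(u_N)$ outside an event of probability at most $N^{-2}$.

Conversely, the $N$-th term of a summable sequence is at most $1/N$ for infinitely many $N$. If $v_N$ is an almost complete rate with constant $C$, Lemma 2 with $L=\log N$ gives $Cv_N\ge u_N/2000$ for all large such $N$. ∎

## 6. Proofs of Theorems 2 and 3

Both models satisfy (H1) and (H2). Below, $c$ and $C$ are positive constants depending only on the parameters named in the theorems. It suffices to prove
$$\omega_k\le C\{h^\beta+s_k(h)\}\quad\text{whenever }h\le1\text{ and }s_k(h)<1,\tag{10}$$
$$\omega_k\ge c\min\{h^\beta,s_k(h)\}\quad\text{at }h=(r_k/2)^{1/\beta}.\tag{11}$$
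Indeed, at the bandwidth in (11) we have $s_k(h)\ge r_k-h^\beta=r_k/2$, so Lemma 2 gives the lower bound.

For the upper bound, choose $h$ with $h^\beta+s_k(h)<2r_k\le1$. Then $N\phi(h)>L$. Since $M(h)$ disjoint balls each have mass at least $\phi(h)$,
$$\psi_{S_{\mathcal F}}(2h)\le\log M(h)\le\log(1/\phi(h))\le\log N.$$
Theorem 1 therefore applies with $\varepsilon=2h$, and (10) gives $\mathcal E_k\le Cr_k$.

For a given $h$, write $M=M(h)$ and $\phi=\phi(h)$. Take points $x_1,\dots,x_M\in S_{\mathcal F}$ at mutual distances at least $2h$, and put
$$B_j=B(x_j,h),\qquad\mu_j=\mu(B_j),\qquad\theta_j(P)=\mathbb E_P[Y\mid X\in B_j].$$
Every point of $S_{\mathcal F}$ is within $2h$ of some $x_j$, so
$$\|m_P-m_Q\|\le6h^\beta+\max_j|\theta_j(P)-\theta_j(Q)|.\tag{12}$$

Suppose that $H_\pi(P,Q)\le\delta$. For any statistic $F(O)$,
$$|P^\pi F-Q^\pi F|\le\sqrt{2\delta}\,\big(\sqrt{P^\pi F^2}+\sqrt{Q^\pi F^2}\big),\tag{13}$$
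$$|P^\pi F-Q^\pi F|\le2\sqrt{2\delta\,Q^\pi F^2}+2\delta\sup|F|.\tag{14}$$
These follow from the Cauchy–Schwarz inequality after writing the difference of densities $y-z$ as $(\sqrt y-\sqrt z)(\sqrt y+\sqrt z)$ and as $2\sqrt z(\sqrt y-\sqrt z)+(\sqrt y-\sqrt z)^2$, respectively. We denote by $I$ the indicator that the unit is validated.

For the lower bounds, put $\chi_j(x)=(1-d(x,x_j)^\beta/h^\beta)_+$. For $0\le\eta\le h^\beta$, the function $\eta\chi_j$ satisfies the Hölder inequality and has norm $\eta$. Within each construction all laws have the same $W$-marginal, and we write $\pi[B_j]=\mathbb E[\pi(W)1_{B_j}(X)]$. If $\pi$ respects the budget, then among any $l$ of the balls there is one with
$$\pi[B_j]\le\frac n{Nl}.\tag{15}$$

**Proof of Theorem 2.** *Upper bound.* Fix $Q\in\mathcal P_\tau$, and put $\tau_j=\mathbb E_Q[(Y-\tilde Y)^2\mid X\in B_j]\le4$. Then
$$\Sigma:=\sum_j\tau_j\le\min\{4M,\tau/\phi\}.$$
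Given numbers $n_j>0$, consider a design equal to $\pi_j=\min\{1,n_j/(N\mu_j)\}$ on $B_j$, and the statistic
$$F_j=\frac{1_{B_j}(X)}{\mu_j}\Big\{\tilde Y+\frac{I\,(Y-\tilde Y)}{\pi_j}\Big\}.$$
It has mean $\theta_j(P)$ under every $P^\pi$. Also,
$$Q^\pi F_j^2\le\frac2{\mu_j}+\frac{2\tau_j}{\mu_j\pi_j},\qquad|F_j|\le\frac3{\mu_j\pi_j},\qquad\frac1{\mu_j\pi_j}\le\frac1\phi+\frac N{n_j}.$$
Since $L\le N\phi$, inequalities (12) and (14) give
$$\Delta(Q,\pi)\le C\Big[h^\beta+\sqrt{\frac L{N\phi}}+\max_j\Big(\sqrt{\frac{L\tau_j}{n_j}}+\frac L{n_j}\Big)\Big].$$

The constant design $b$ corresponds to $n_j=n\mu_j$. For $\omega_{\rm one}$, take $n_j=n/M$. In these two cases $L/n_j\le s_k(h)^2\le s_k(h)$. For $\omega_{\rm seq}$, take
$$n_j=\frac n2\Big(\frac1M+\frac{\tau_j}\Sigma\Big),$$
with $0/0=0$. In the last two cases let the design vanish outside the balls, so that it respects the budget. Substitution gives (10).

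*Lower bound.* At the bandwidth in (11), the integer $l=\min\{M,\lfloor\tau/(4C_0\phi)\rfloor\}$ is positive, and $l\ge c\min\{M,\tau/\phi\}$.

For a set $\mathcal J$ of at most $l$ indices, define $Q_{\mathcal J}$ as follows. The surrogate is a uniform sign independent of $X$. On $\bigcup_{j\in\mathcal J}B_j$ the response is an independent uniform sign, and elsewhere $Y=\tilde Y$. The regression function is zero.

Take $j\in\mathcal J$, or any $j$ if $\mathcal J$ is empty. Obtain $P$ from $Q_{\mathcal J}$ by replacing $Y$ by 1 with probability $\eta\chi_j(X)$, where $\eta\le h^\beta$. Then $m_P=\eta\chi_j$. Under both laws, $Y$ and $\tilde Y$ differ on at most $l$ balls, so both belong to $\mathcal P_\tau$.

For $0\le u\le1$ we have $1-\frac12(\sqrt{1+u}+\sqrt{1-u})\le u^2$ and $1-\sqrt{1-u}\le u$. Hence (4) gives
$$H_\pi(P,Q_{\mathcal J})\le\begin{cases}\eta^2\,\pi[B_j],&j\in\mathcal J,\\ \eta\,\pi[B_j],&\mathcal J=\emptyset.\end{cases}$$
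In each row of the following table, $H_\pi\le\delta$ when $\eta$ is the minimum of $h^\beta$ and the last entry.

| Modulus | Choice of laws | Bound on $\pi[B_j]$ | Allowed $\eta$ |
|---|---|---|---|
| ran | $\mathcal J=\{1\}$ | $C_0\phi n/N$ | $\sqrt{L/(C_0n\phi)}$ |
| one, seq | $\mathcal J=\{1\}$ | $C_0\phi$ | $\sqrt{L/(C_0N\phi)}$ |
| one | $j$ from (15), then $\mathcal J=\{j\}$ | $n/(NM)$ | $\sqrt{LM/n}$ |
| seq | $\mathcal J=\{1,\dots,l\}$, then $j$ from (15) | $n/(Nl)$ | $\sqrt{Ll/n}$ |
| seq | $\mathcal J=\emptyset$, then $j$ from (15) | $n/(NM)$ | $LM/n$ |

In the third row, $Q_{\mathcal J}$ may be chosen after $\pi$ because all these laws have the same $W$-marginal. Every term of every $s_k(h)$ appears in the table up to a constant, which proves (11). ∎

**Proof of Theorem 3.** *Gaussian estimates.* Let $\varrho\in\{0,\rho\}$, $\bar\varrho=\sqrt{1-\varrho^2}$ and $\kappa=\kappa_\varrho$. Write $Z=\varrho S+\bar\varrho\,\xi$, with $S$ and $\xi$ independent standard normal variables. For $\varrho=\rho$, the variable $S$ plays the role of $\tilde Y$. For $\varrho=0$, the estimates concern only $\xi=Z$. A Gaussian integral gives
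$$\mathbb E\,G(\varrho S+\bar\varrho z)=(1-\varrho^2/p)^{-1/2}e^{(1-\kappa)z^2/2}.\tag{16}$$

Define $z_i\ge0$ by $\mathbb P(|\xi|>z_i)=e^{-i}$. Mills' ratio gives $e^{z_i^2/2}\asymp e^i/\sqrt{i+1}$. Put
$$G_i(s)=G(\varrho|s|+\bar\varrho z_i),\qquad g_i=e^{(1-\kappa)i}(i+1)^{-(1-\kappa)/2}.$$
Then $G(Z)\le G_i(S)$ when $|\xi|\le z_i$. By symmetry and (16), $\mathbb EG_i(S)\le Cg_i$.

For $0<u\le1$, let $l=\lfloor\log(e/u)\rfloor$, so that $u/e\le e^{-l}\le u$. Define
$$T(s)=G_l(s),\qquad\sigma(s)=\sum_{i=1}^le^{(1-i)/2}G_i(s).$$
Splitting according to the events $z_{i-1}<|\xi|\le z_i$ gives
$$\mathbb E\big[G(Z)1\{G(Z)>T(S)\}\big]\le C\sum_{i>l}e^{-i}g_i\le C\Gamma_\varrho(u).\tag{17}$$
Next, $\min\{G(Z),T(S)\}\le\sum_{i=1}^lG_i(S)1\{|\xi|>z_{i-1}\}$ almost surely. Minkowski's inequality therefore gives the first of the bounds
$$\mathbb E\big[\min\{G(Z),T(S)\}^2\mid S\big]\le\sigma(S)^2,\qquad\sqrt u\,\mathbb E\sigma(S)\le C\Gamma_\varrho(u).\tag{18}$$
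The second holds because $\sum_{i\le l}e^{-i/2}g_i$ is of the order of its last term if $\kappa<1/2$, and is bounded if $\kappa>1/2$.

Finally, there are an event $E$ determined by $\xi$ and a number $\eta\in(0,1]$ with
$$\eta^2\,\mathbb P(E)\le u,\qquad\eta\,\mathbb E[G(Z)1_E]\ge c\Gamma_\varrho(u).\tag{19}$$
If $\kappa<1/2$, take $E=\{|\xi|>z_l\}$ and $\eta=1$, and use (16). If $\kappa>1/2$, take the whole space and $\eta=\sqrt u$.

*Upper bound.* Put $u_0=L/(N\phi)$ and $u_1=LM/n$. Both are below 1 when $s_{\rm one}(h)<1$. Let $T_0,\sigma_0$ be the constants constructed for $(\varrho,u)=(0,u_0)$, and let $T_1,\sigma_1$ be the functions constructed for $(\rho,u_1)$. Put $\bar\sigma=\mathbb E\sigma_1(S)$ and
$$Y'=Y\,1\big\{|Y|\le\min(T_0,T_1(\tilde Y))\big\}.$$
By (17) and the domination in the model, replacing $Y$ by $Y'$ changes every $\theta_j(P)$ by at most $Cs_{\rm one}(h)$.

Use the design
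$$\pi(x,s)=\min\Big\{1,\frac{n\,\sigma_1(s)}{AMN\mu_j\bar\sigma}\Big\}\quad\text{for }x\in B_j,$$
and zero outside the balls. It belongs to $\Pi(R)$ for every $R$ in the model. The statistic $F_j=1_{B_j}(X)\,I\,Y'/(\mu_j\pi(W))$ has mean $\mathbb E_P[Y'\mid X\in B_j]$. By (18), for every $P$ in the model,
$$\delta\,P^\pi F_j^2\le\delta\Big(\frac{A\sigma_0^2}\phi+\frac{A^2MN\bar\sigma^2}n\Big)=Au_0\sigma_0^2+A^2u_1\bar\sigma^2\le Cs_{\rm one}(h)^2.$$
Inequalities (12) and (13) give (10) for the one-wave and sequential moduli.

For random validation, take $u_0=L/(n\phi)$, truncate only at $T_0$, and use $\pi=b$. Then $\delta P^\pi F_j^2\le Au_0\sigma_0^2$, and the same argument applies.

*Lower bound.* Under $Q$, let $X\sim\mu$, $(\tilde Y,Z)\sim\mathcal N_\rho$ and $U$ be independent, with $U$ uniform on $[-1,1]$. Set $Y=G(Z)U$. Under $P$, keep the law of $(X,\tilde Y,Z)$ and give $U$ the conditional density
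$$v\mapsto\tfrac12\{1+\eta\chi_j(X)1_E\,v\},$$
with $E$ and $\eta$ from (19). Then $m_Q=0$ and $m_P=\frac13\eta\,\mathbb E[G(Z)1_E]\,\chi_j$.

Decrease $\eta$, if necessary, until $\|m_P\|\le h^\beta$. Both laws then belong to the model, and $\|m_P\|\ge c\min\{h^\beta,\Gamma_\varrho(u)\}$. Revealing $(Z,U)$ on validated units can only increase the Hellinger distance, and $|\sqrt{1+y}-1|\le|y|$ for $|y|\le1$. Therefore
$$H_\pi(P,Q)\le\eta^2\,\mathbb E\big[\pi(W)1_{B_j}(X)1_E\big].$$

With $\varrho=0$, the right side is at most $uC_0\phi\sup\pi$. It is at most $\delta$ for every design if $u=\min\{1,L/(N\phi)\}/C_0$, and for the constant design $b$ if $u=\min\{1,L/(n\phi)\}/C_0$. Since $\Gamma_0(u/C_0)\ge c\Gamma_0(u)$, this gives the terms involving $\Gamma_0$.

With $\varrho=\rho$, the event $E$ is independent of $W$. For a design that respects the budget, choose $j$ by (15). Then $H_\pi(P,Q)\le un/(NM)$, which is at most $\delta$ for $u=\min\{1,LM/n\}$. This gives the term involving $\Gamma_\rho$ and proves (11). ∎
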